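\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\A{\bm{A}} \def\B{\bm{B}} \def\U{\bm{U}} \def\W{\bm{W}}
\def\X{\bm{X}} \def\Y{\bm{Y}} \def\Z{\bm{Z}}
\def\x{\bm{x}} \def\y{\bm{y}} \def\z{\bm{z}}
\def\bu{\bm{u}} \def\bw{\bm{w}}
\def\RR{\mathbb{R}} \def\EE{\mathbb{E}} \def\cM{\mathcal{M}}
\def\yes{$\checkmark$} \def\no{$\times$}

\title{Differentiable Metrics Between Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elastic distances between time series are not differentiable, and replacing
their minimum by a soft one destroys the properties that make them distances.
Even after debiasing, soft-DTW can be negative, and it is not within any
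constant factor of dynamic time warping (DTW). We show that an elastic distance
can be made differentiable while remaining exactly a metric. Our relaxation lets
an adversary perturb both series at a quadratic price. For edit distances with
squared Euclidean cost, including a time warp edit distance, we prove that its
square root satisfies the triangle inequality between series of arbitrary
lengths. It is within a factor $1+\varepsilon$ of the original loss, and its
gradient is $2(1+1/\varepsilon)$-Lipschitz at all lengths. No relaxation
achieves a smaller constant over this class. Its value and gradient are computed
to a prescribed accuracy by a length-independent number of calls to the usual
dynamic program. The same construction gives a valid differentiable divergence
for DTW with squared Euclidean cost, and differentiable metrics arbitrarily
close to the Wasserstein and elastic shape distances.
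\end{abstract}

\section{Introduction}

A loss between time series is asked to do several things at once. It should
tolerate local changes of speed, it should behave like a squared distance, and
it should have a gradient. Dynamic time warping (DTW) meets the first
requirement \citep{sakoe}. Edit distances such as ERP \citep{chen} and TWED
\citep{marteau} also satisfy the triangle inequality, on which indexing and
guarantees for clustering rely. None of them is differentiable. The standard
remedy is a soft minimum over alignments, introduced for DTW by \citet{softdtw}
and since applied to other dynamic programs \citep{mensch,holder}. It biases the
loss. \citet{blondel} therefore proposed to subtract self-comparison terms, and
conjectured that the resulting soft-DTW divergence and its sharp variant are
non-negative for the squared Euclidean cost. \citet{cho} recently disproved both
conjectures. The temperature-dependent cost of \citet{cuturi} restores
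non-negativity of the former, but gives neither a metric nor a relative error
bound. Signature methods \citep{bonnier} provide differentiable losses that are
invariant to warping, but they do not aim to approximate an alignment distance.

In this paper, we show that the three requirements are compatible. We keep the
hard minimum, and maximize it over quadratically penalized perturbations of the
two series. Our main result is that, for edit distances, \emph{this operation
preserves the triangle inequality exactly}. We obtain a metric on time series of
all lengths whose square is differentiable everywhere and is within a factor
$1+\varepsilon$ of the edit loss. To our knowledge, no such metric was known.
We also show that its trade-off between accuracy and smoothness is optimal,
constant included. Applied to DTW, the construction gives the valid divergence
with squared Euclidean cost that \citet{blondel} were seeking. The operation
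itself is the classical sup-convolution \citep{lasry}. The closest earlier work
is by \citet{bertucci}, who apply it to one argument of the squared Wasserstein
distance and prove smoothness and a relative error bound. They do not consider
the triangle inequality.

We recall elastic losses and their soft relaxations in \S\ref{sec:background}.
In \S\ref{sec:new}, we define the new relaxation and study its validity,
optimality and computation. In \S\ref{sec:app}, we turn to averaging, local
minima and other distances. The algorithm and the proofs are in the appendix.

\section{Background}
\label{sec:background}

\subsection{Dynamic time warping}

Time series are matrices $\X\in\RR^{m\times d}$ and $\Y\in\RR^{n\times d}$, with
rows $\x_i$ and $\y_j$. We write $v=(\X,\Y)$ and
$\|v\|^2=\sum_i\|\x_i\|^2+\sum_j\|\y_j\|^2$. A warping path $\A$ joins $(1,1)$ to
$(m,n)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. DTW is the minimum over paths of
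\[
q_{\A}(\X,\Y)=\tfrac12\sum_{(i,j)\in\A}\|\x_i-\y_j\|^2 .
\]
One may impose a slope constraint, allowing each sample at most $\sigma$
partners; $\sigma=\max\{m,n\}$ is no constraint. One may also charge $\omega>0$
for each non-diagonal step \citep{herrmann}, so that the loss vanishes only at
$\X=\Y$. No power of DTW is a metric: $(0,0,1)$ and $(0,1,1)$ are at loss $0$
from each other, but at losses $1/2$ and $1$ from $(0,0,0)$.

\subsection{Edit distances}

\paragraph{Definitions.}
A matching is a set of pairs $(i_1,j_1),\dots,(i_k,j_k)$ in $[m]\times[n]$,
possibly empty, that is strictly increasing in both coordinates. We identify it
with its indicator matrix $\A\in\{0,1\}^{m\times n}$, and denote the set of
matchings by $\cM(m,n)$. Fix a gap penalty $\omega\ge0$ and a linear map $P$ on
$\RR^d$ of operator norm at most $1$, and let
\[
h(\x)=\big(\|P\x\|^2+2\omega\big)^{1/2}.
\]
This function is $1$-Lipschitz. The \emph{edits} of $\A$ are its matches
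$(i,j)$, of length $\|\x_i-\y_j\|$, and the deletions of the unmatched samples,
of length $h(\x_i)$ or $h(\y_j)$. Writing $r_e$ for the length of an edit $e$,
the \emph{edit loss} is
\begin{equation}
F(\X,\Y)=\min_{\A\in\cM(m,n)}q_{\A}(\X,\Y),
\qquad q_{\A}(\X,\Y)=\tfrac12\sum_e r_e^2 .
\label{eq:edit}
\end{equation}
The usual recursion computes $F$ and an optimal matching in $O(mn)$ time.

\paragraph{Examples.}
The following are the squared Euclidean versions of three standard distances.
We return to unsquared costs in \S\ref{sec:other}.
\begin{itemize}
\item \emph{Geometric edit distance} \citep{agarwal}: $P=0$ and $\omega>0$.
\item \emph{ERP}: $P=I$ and $\omega=0$. The loss vanishes if and only if the two
series agree after removing their zero rows.
\item \emph{TWED}: set $\x_0=0$, and apply \eqref{eq:edit} to the sequences of
segments $(\x_{i-1},\x_i)/\sqrt2$, with $P(a,b)=(a-b)/\sqrt2$. For $\omega=0$,
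the loss vanishes if and only if $(\x_0,\dots,\x_m)$ and $(\y_0,\dots,\y_n)$
agree after merging consecutive equal samples, that is, up to time warping.
\end{itemize}
The map from a series to its segments is linear, injective and of norm at most
$1$. Theorem \ref{thm:main} below therefore transfers from segments to series.

\paragraph{A common form.}
DTW and the edit loss can both be written as
\begin{equation}
F(v)=\inf_{\A}q_{\A}(v),\qquad
q_{\A}(v)=\tfrac12\langle v,L_{\A}v\rangle+c_{\A},\qquad
0\preceq L_{\A}\preceq\kappa I,\quad c_{\A}\ge0 .
\label{eq:form}
\end{equation}
Since $\|\x-\y\|^2\le2\|\x\|^2+2\|\y\|^2$, we can take $\kappa=2$ for the edit
loss and $\kappa=2\sigma$ for DTW.

\subsection{Soft relaxations}

At temperature $\tau>0$, the soft loss is
$S_\tau=-\tau\log\sum_{\A}\exp(-q_{\A}/\tau)$. Its debiased version is
\begin{equation}
D_\tau(\X,\Y)=S_\tau(\X,\Y)-\tfrac12S_\tau(\X,\X)-\tfrac12S_\tau(\Y,\Y).
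\label{eq:soft}
\end{equation}
For warping paths, this is the soft-DTW divergence. It is non-negative if the
cost $\delta=\frac12\|\x_i-\y_j\|^2$ is replaced by the matched log cost
$\delta+\tau\log(2-e^{-\delta/\tau})$ \citep{cuturi,blondel,cho}. With either
cost, $D_\tau(a\X,a\Y)/a^2$ tends to DTW as $a\to\infty$, so the triangle
inequality fails at every temperature.

\begin{table}[t]
\centering
\caption{Properties of time-series losses. The third column compares a
relaxation with the loss that it relaxes. The last column refers to the square
root of the loss.}
\label{table:properties}
\smallskip
\small
\begin{tabular}{lcccc}
\toprule
& Non-negative & Differentiable & Factor $1+\varepsilon$ & Triangle ineq.\\
\midrule
DTW & \yes & \no & -- & \no\\
Edit loss & \yes & \no & -- & \yes\\
Soft-DTW divergence, squared cost & \no & \yes & \no & \no\\
Soft-DTW divergence, matched log cost & \yes & \yes & \no & \no\\
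Robust DTW (this paper) & \yes & \yes & \yes & \no\\
Robust edit loss (this paper) & \yes & \yes & \yes & \yes\\
\bottomrule
\end{tabular}
\end{table}

\section{New differentiable metrics}
\label{sec:new}

We first explain why the existing approaches fall short. We then introduce
robust losses and establish the properties listed in Table
\ref{table:properties}.

\paragraph{Limitations of existing relaxations.}
Two natural ways to look for a differentiable elastic metric are to embed time
series in a Hilbert space, and to apply \eqref{eq:soft} to a loss that is
already a squared metric. Both meet an obstruction.

\begin{proposition}[Limitations]
\label{prop:limitations}
Let $d=1$.
\begin{enumerate}
\item Let $F$ be DTW, ERP or TWED, with $\omega=0$ and $m=n=3$. Suppose that
$aF\le f\le bF$ for constants $0<a\le b$. Then $f$ is not twice differentiable
at the origin. Nor is it of the form $\|\Psi(\X)-\Psi(\Y)\|^2$ with $\Psi$ a
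differentiable map into a Hilbert space.
\item For ERP and any $\tau>0$, $\sqrt{D_\tau}$ violates the triangle inequality
on series of length one.
\end{enumerate}
\end{proposition}

See Appendix \ref{app:limitations} for a proof. The first item is analogous to
the non-differentiability of bi-Lipschitz group invariants \citep{cahill}. It
rules out every soft relaxation with a smooth ground cost, but leaves room for a
function with a Lipschitz gradient.

\paragraph{Robust losses.}
For $F$ as in \eqref{eq:form} and $\gamma>0$, we define the \emph{robust loss}
\begin{equation}
F_\gamma(v)=\max_{\xi}\;F(v+\xi)-\frac{\|\xi\|^2}{2\gamma}.
\label{eq:robust}
\end{equation}
The perturbation $\xi$ acts on both series. This is the value of a game in which
an adversary chooses $\xi$, an aligner answers with $\A$, and the aligner pays
\[
\varphi_{\A}(v;\xi)=q_{\A}(v+\xi)-\frac{\|\xi\|^2}{2\gamma}.
\]
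The next proposition collects what follows from standard convex analysis. Items
2 and 3 adapt the results of \citet{lasry} and \citet{bertucci}; see also
\citet{zhang} for squared distances to sets.

\begin{proposition}[Properties of $F_\gamma$]
\label{prop:properties}
Let $F$ have the form \eqref{eq:form} on a Hilbert space, with any non-empty
family of alignments, and let $0<\gamma\le1/(2\kappa)$.
\begin{enumerate}
\item {\bf Variational form:} with $p$ ranging over finitely supported
distributions on alignments, $L_p=\EE_p L_{\A}$ and $c_p=\EE_p c_{\A}$,
\begin{equation}
F_\gamma(v)=\inf_p\max_\xi\EE_p\,\varphi_{\A}(v;\xi)
=\inf_p\;\tfrac12\big\langle v,L_p(I-\gamma L_p)^{-1}v\big\rangle+c_p .
\label{eq:variational}
\end{equation}
The infimum is attained if the family is finite.
\item {\bf Relative error:} $F\le F_\gamma\le F/(1-\gamma\kappa)$.
\item {\bf Gradient:} the maximizer $\xi^\star$ in \eqref{eq:robust} is unique,
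$F_\gamma$ is differentiable, and $\nabla F_\gamma(v)=\xi^\star/\gamma$ is
$(1/\gamma)$-Lipschitz in $v$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:properties}. The last objective in
\eqref{eq:variational} expands as
$\EE_p\,q_{\A}(v)+\frac\gamma2\|\EE_p\nabla q_{\A}(v)\|^2+O(\gamma^2)$. As with
soft-DTW, we thus minimize a regularized expected cost over random alignments.
The regularizer is now the size of the expected gradient. Unlike entropy, it
vanishes at a perfect match, so no correction term is needed.

In particular, robust DTW is symmetric, non-negative and differentiable, and it
vanishes exactly where DTW does. With a warping penalty $\omega>0$, it vanishes
only at $\X=\Y$. It is then a valid divergence for the squared Euclidean cost.

\paragraph{Validity.}
For edit losses, we obtain a metric. This is our main result.

\begin{theorem}[A differentiable elastic metric]
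\label{thm:main}
Let $F$ be the edit loss \eqref{eq:edit} and let $0<\gamma\le1/4$. For all time
series $\X,\Y,\Z$, of arbitrary lengths,
\begin{equation}
\sqrt{F_\gamma(\X,\Z)}\le\sqrt{F_\gamma(\X,\Y)}+\sqrt{F_\gamma(\Y,\Z)} .
\label{eq:triangle}
\end{equation}
Moreover, $F_\gamma$ is symmetric, $F\le F_\gamma\le F/(1-2\gamma)$, and the
gradient of $F_\gamma$ in $(\X,\Y)$ is $(1/\gamma)$-Lipschitz. Hence
$\sqrt{F_\gamma}$ is a metric on all time series if $\omega>0$, and on time
series modulo the relation $F=0$ if $\omega=0$.
\end{theorem}

We prove it in Appendix \ref{app:main}. For $\varepsilon\le1$, choosing
$1/\gamma=2(1+1/\varepsilon)$ gives the factor $1+\varepsilon$. The theorem also
implies exact invariance. For TWED with $\omega=0$, repeating samples of $\X$ or
$\Y$ leaves $F_\gamma(\X,\Y)$ unchanged.

Inequality \eqref{eq:triangle} is not a general property of \eqref{eq:robust}.
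Let $F$ be half the squared distance on the real line with $[0,1]$ collapsed to
a point. For small $\delta>0$, the pairs $(0,1)$, $(1,1+\delta)$ and
$(0,1+\delta)$ have robust losses $0$, $\delta^2/(2-2\gamma)$ and
$\delta^2/(2-4\gamma)$, which violates \eqref{eq:triangle}. What matchings
provide is a way to transport perturbations. We carry the perturbation of $\Z$
back to $\Y$ along a random matching of $(\Y,\Z)$, and use it in the game for
$(\X,\Y)$. We treat the perturbation of $\X$ symmetrically. The two random
matchings are independent, so in each game the adversary has learned nothing
about the matching that it faces.

\paragraph{Optimality.}
The Lipschitz constant of the gradient determines the step size that is safe in
gradient descent. It cannot be improved, even by giving up the triangle
inequality and efficient computation.

\begin{proposition}[Optimal smoothness]
\label{prop:optimal}
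Let $d=1$ and let $f$ have an $L$-Lipschitz gradient.
\begin{enumerate}
\item Let $F$ be ERP and $0<\gamma\le1/4$. If $F\le f\le F/(1-2\gamma)$ at all
lengths, with the same $L$, then $L\ge1/\gamma$.
\item Let $F$ be unconstrained DTW at lengths $2$ and $n\ge8$, and let
$0<\varepsilon\le1/4$. If $F\le f\le(1+\varepsilon)F$, then
$L\ge n/(8\varepsilon)$.
\end{enumerate}
\end{proposition}

See Appendix \ref{app:optimal}. The first bound matches Theorem \ref{thm:main}
exactly. Robust DTW has $L\le2n(1+1/\varepsilon)$, which matches the second up
to a factor $20$. Under a slope constraint, $n$ is replaced by $\sigma$ in this
upper bound.

\paragraph{Computation.}
The objective in \eqref{eq:robust} is strongly concave, and an optimal alignment
at $v+\xi$ gives a supergradient. Algorithm \ref{alg:robust} in Appendix
\ref{app:algorithm} repeatedly aligns the perturbed series and averages the
resulting gradients.

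\begin{proposition}[Length-independent convergence]
\label{prop:algorithm}
Let the family of alignments be finite and $0<\gamma\le1/(2\kappa)$. After $T$
alignment calls, Algorithm \ref{alg:robust} returns $\hat F$ and $\hat G$ with
\[
0\le F_\gamma(v)-\hat F\le\frac{140\,\gamma\kappa}{T}F(v),
\qquad
\|\hat G-\nabla F_\gamma(v)\|^2\le\frac{560\,\kappa}{T}F(v).
\]
\end{proposition}

The proof is in Appendix \ref{app:convergence}. For edit losses and
unconstrained DTW, relative error $\eta$ on the value thus takes $O(mn/\eta)$
time. Error $\eta\sqrt{\kappa F(v)}$ on the gradient takes $O(mn/\eta^2)$ time.
Neither bound deteriorates as $\gamma\to0$. Since only hard alignments are used,
linear memory suffices \citep{hirschberg}.

\paragraph{Comparison with other smoothings.}
Sinkhorn divergences \citep{feydy}, which inspired \eqref{eq:soft}, are not
squared metrics either. \citet{lavenant} show this, and obtain a metric by
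passing to the geodesic distance of their Hessian. Perturbed optimizers
\citep{berthet} average over random perturbations of the costs, which, like the
soft minimum, incurs an additive error. Penalized adversarial perturbations are
used for robust training by \citet{sinha}, for losses that are already smooth.

\section{Applications}
\label{sec:app}

\subsection{Time series averaging}

Let $F$ be an edit loss and $\gamma\le1/4$. Given series $\Y_1,\dots,\Y_k$ and
non-negative weights $a_i$ summing to one, a barycenter minimizes
$J(\X)=\sum_ia_iF_\gamma(\X,\Y_i)$. By \eqref{eq:triangle} and Minkowski's
inequality,
\[
\sqrt{F_\gamma(\X,\Z)}\le\sqrt{J(\X)}+\sqrt{J(\Z)} .
\]
If the data are distorted copies of a template $\Z$, every $\X$ with
$J(\X)\le J(\Z)$ therefore satisfies
$F(\X,\Z)\le\frac4{1-2\gamma}\sum_ia_iF(\Z,\Y_i)$. Smoothing adds no error
floor.

Similarly, \eqref{eq:triangle} gives $\sum_ia_iJ(\Y_i)\le4J(\X)$ for every $\X$.
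The best input is thus within a factor $4$ of the optimum over all lengths.
Gradient descent with step $\gamma$, started there, keeps this guarantee and
decreases $J$ by at least $\frac\gamma2\|\nabla J\|^2$ at each step.

\subsection{Local minima}

A relaxation could create local minima of its own. For ERP, every non-global
local minimum disappears once the series may grow by one sample.

\begin{proposition}[Escaping local minima]
\label{prop:landscape}
Let $F$ be ERP, $0<\gamma<1/4$ and $F_\gamma(\X,\Y)>0$. There is a series $\X'$,
equal to $\X$ or obtained from it by inserting one zero row, such that
$F_\gamma(\X',\Y)=F_\gamma(\X,\Y)$ and $\X'$ is not a local minimum of
$F_\gamma(\cdot,\Y)$.
\end{proposition}

The proof, in Appendix \ref{app:landscape}, finds either a non-zero gradient or
a direction of quadratic decrease. When ERP is applied to the increments of a
series, inserting a zero means repeating a sample.

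\subsection{Other distances}
\label{sec:other}

\paragraph{Unsquared costs.}
ERP and the geometric edit distance were originally defined as
$d_1(\X,\Y)=\min_{\A}\sum_er_e$. They too have differentiable metric
relaxations, although the accuracy now depends on the lengths.

\begin{proposition}[Unsquared edit distances]
\label{prop:unsquared}
Let $\rho>0$ and $0<\gamma\le\rho/4$. Let $H_\lambda(r)$ equal $r^2/(2\rho)$ for
$r\le\rho\lambda$ and $\lambda r-\rho\lambda^2/2$ otherwise, and set
\[
F^\rho(\X,\Y)=\sup_{\lambda>0}\Big[\min_{\A\in\cM(m,n)}
\sum_eH_\lambda(r_e)-\frac{\lambda^2}2\Big].
\]
Then $F^\rho_\gamma$ is symmetric, satisfies \eqref{eq:triangle}, has a
$(1/\gamma)$-Lipschitz gradient, and
\[
\frac{d_1^2}{1+\rho(m+n)}\le2F_\gamma^\rho\le\frac{d_1^2}{1-2\gamma/\rho}.
\]
\end{proposition}

Computing $F^\rho_\gamma$ is a concave maximization in $(\xi,\lambda^2)$, with
one $O(mn)$ recursion for each evaluation of the objective.

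\paragraph{Quotient distances.}
The transport of perturbations is also available when alignments form a group.

\begin{proposition}[Quotients by isometries]
\label{prop:groups}
Let $\Gamma$ be a group of linear isometries of a Hilbert space, let
$F(x,y)=\frac12\inf_{g\in\Gamma}\|x-gy\|^2$, and let $0<\gamma\le1/4$. Then
$F_\gamma$ is symmetric, satisfies \eqref{eq:triangle}, has a
$(1/\gamma)$-Lipschitz gradient, and $F\le F_\gamma\le F/(1-2\gamma)$.
\end{proposition}

Both propositions are proved in Appendix \ref{app:other}. Two groups acting on
$L^2([0,1];\RR^d)$ are of particular interest. The reparametrizations
$y\mapsto(y\circ\phi)\sqrt{\phi'}$ give the elastic distance between square-root
velocity functions \citep{srivastava}. Measure-preserving bijections of $[0,1]$
give the Wasserstein distance $W_2$ between the laws of $x$ and $y$. By
\eqref{eq:triangle}, $F_\gamma$ then depends only on these laws. Thus
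$\sqrt{2F_\gamma}$ is a metric on Wasserstein space, within a factor
$(1-2\gamma)^{-1/2}$ of $W_2$, whose square, lifted to $L^2$, has a Lipschitz
gradient jointly in its two arguments.

\section{Conclusion}

Differentiability does not require giving up the geometry of an elastic
distance. Perturbing both series adversarially turns an edit distance into a
metric with a differentiable square, the same invariances, an arbitrarily small
relative error and optimal smoothness. It turns DTW into a valid divergence for
the squared Euclidean cost. The price is that the loss is evaluated by an
iterative method, whereas soft-DTW needs a single pass. Our results are
theoretical, and we have not tested their effect on classification accuracy. We
also leave open the case of the move-split-merge metric \citep{stefan}, whose
alignments are not one-to-one.

\appendix

\section{Algorithm}
\label{app:algorithm}

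The only problem-specific step below is the computation of an optimal alignment.
The product $L_{\A}w=\nabla q_{\A}(w)$ takes $O(m+n)$ time.

\begin{algorithm}[H]
\caption{Robust loss and its gradient}
\label{alg:robust}
\begin{algorithmic}
\State {\bf Input:} $v=(\X,\Y)$, $0<\gamma\le1/(2\kappa)$, $T\ge1$
\State $G_0\gets0$
\For{$k=0,\dots,T-1$}
\State $w_k\gets v+\gamma G_k$
\State $\A_k\gets$ an optimal alignment at $w_k$
\State $f_k\gets q_{\A_k}(w_k)-\frac\gamma2\|G_k\|^2$,\quad
$g_k\gets L_{\A_k}w_k$
\State $G_{k+1}\gets G_k+\frac4{k+4}(g_k-G_k)$
\EndFor
\State {\bf Return:} $\hat F=\max_{k<T}f_k$ and $\hat G=G_T$
\end{algorithmic}
\end{algorithm}

\section{Proofs}

We use two consequences of \eqref{eq:form} throughout. Since
$\sqrt{2q_{\A}(v)}$ is the norm of $(L_{\A}^{1/2}v,\sqrt{2c_{\A}})$, and since
$L_{\A}^2\preceq\kappa L_{\A}$,
\begin{equation}
\sqrt{2F}\ \text{ is $\sqrt\kappa$-Lipschitz},
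\qquad
\|\nabla q_{\A}(v)\|^2\le2\kappa\,q_{\A}(v).
\label{eq:basic}
\end{equation}

\subsection{Proof of Proposition \ref{prop:limitations} (limitations)}
\label{app:limitations}

{\bf 1.} We have $f(v)=O(\|v\|^2)$. Either regularity assumption would therefore
give $f(v)=Q(v)+o(\|v\|^2)$ for a quadratic form $Q$. As $F$ is $2$-homogeneous,
rescaling yields $aF\le Q\le bF$. The zero set of $F$ would then be the null
space of $Q\succeq0$, which is closed under addition. For DTW and TWED, $F$
vanishes at $((0,0,1),(0,1,1))$ and at $((0,1,0),(0,1,0))$, but not at their
sum. For ERP, the same holds for $((1,0,0),(0,1,0))$ and $((1,0,0),(1,0,0))$.

{\bf 2.} By scaling, take $\tau=1$. Series of length one have two matchings, and
\[
2D_1(x,y)=\ell(x^2)+\ell(y^2)-2\ell(xy),\qquad\ell(t)=\log(1+e^t).
\]
As $x\to\infty$, we have $\sqrt{2D_1(0,x)}=x-\frac{\log2}{2x}+o(1/x)$ and
$\sqrt{2D_1(x,2x)}=x+o(1/x)$. Their sum is eventually smaller than
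$\sqrt{2D_1(0,2x)}=2x-\frac{\log2}{4x}+o(1/x)$. \qed

\subsection{Proof of Proposition \ref{prop:properties} (properties)}
\label{app:properties}

Fix $v$ and omit it from $\varphi_{\A}$. Each $\varphi_{\A}$ is strongly concave
with modulus $1/\gamma-\kappa\ge1/(2\gamma)$. So is
$\inf_{\A}\varphi_{\A}$, which is continuous by \eqref{eq:basic}. It therefore
has a unique maximizer $\xi^\star$.

{\bf 1.} For every $p$, we have $F_\gamma(v)\le\max_\xi\EE_p\varphi_{\A}(\xi)$.
For the converse, first let the family be finite. Zero lies in the convex hull
of the gradients of the $\varphi_{\A}$ that are minimal at $\xi^\star$, since
otherwise some direction would increase all of them. Hence there is a
distribution $p$ such that
\begin{equation}
p\text{ is supported on alignments optimal at }w=v+\xi^\star,
\qquad\EE_p\nabla q_{\A}(w)=\xi^\star/\gamma .
\label{eq:kkt}
\end{equation}
The concave function $\EE_p\varphi_{\A}$ is then maximal at $\xi^\star$, where
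it equals $F_\gamma(v)$.

For a general family, let $\delta>0$. The sets
$\{\xi:\varphi_{\A}(\xi)\ge F_\gamma(v)+\delta\}$ are closed, bounded and
convex, hence weakly compact. Their intersection is empty, so finitely many of
them already have empty intersection. The finite case, applied to these, gives
$p$ with $\max_\xi\EE_p\varphi_{\A}(\xi)\le F_\gamma(v)+\delta$.

Finally, $\EE_p\varphi_{\A}$ is maximal at $v+\xi=(I-\gamma L_p)^{-1}v$.
Substituting gives the second equality in \eqref{eq:variational}.

{\bf 2.} For the lower bound, take $\xi=0$. For the upper bound, restrict
\eqref{eq:variational} to point masses and use
$L_{\A}(I-\gamma L_{\A})^{-1}\preceq L_{\A}/(1-\gamma\kappa)$.

{\bf 3.} We use the following fact \citep[Theorem 18.15]{bauschke}. If $\psi$ is
finite, convex and lower semicontinuous, and $\frac\beta2\|\cdot\|^2-\psi$ is
convex, then $\psi$ is Fr\'echet differentiable, and
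$\Delta=\nabla\psi(v)-\nabla\psi(v')$ satisfies
$\|\Delta\|^2\le\beta\langle\Delta,v-v'\rangle$. Take
\[
\psi(v)=F_\gamma(v)+\frac{\|v\|^2}{2\gamma}
=\max_w\;F(w)-\frac{\|w\|^2}{2\gamma}+\frac{\langle w,v\rangle}\gamma .
\]
This is a supremum of affine functions, with subgradient
$(v+\xi^\star)/\gamma$ at $v$. Moreover,
$L_p(I-\gamma L_p)^{-1}\preceq\frac{\kappa}{1-\gamma\kappa}I\preceq I/\gamma$.
By \eqref{eq:variational}, $\|\cdot\|^2/\gamma-\psi$ is thus a supremum of
convex functions. The fact applies with $\beta=2/\gamma$. It gives
$\nabla F_\gamma(v)=\xi^\star/\gamma$ and
\[
\|\nabla F_\gamma(v)-\nabla F_\gamma(v')\|^2
=\|\Delta\|^2-\frac2\gamma\langle\Delta,v-v'\rangle
+\frac{\|v-v'\|^2}{\gamma^2}\le\frac{\|v-v'\|^2}{\gamma^2}.
\]
\qed

\subsection{Proof of Theorem \ref{thm:main} (triangle inequality)}
\label{app:main}

We compose alignments, as in the gluing argument of optimal transport
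\citep{villani}. The new ingredient is the treatment of the perturbations.

\begin{lemma}[Gluing with perturbations]
\label{lem:gluing}
Let $\X,\Y,\Z$ have lengths $m,n,l$. Let $\A\in\cM(m,n)$ and $\B\in\cM(n,l)$, so
that $\A\B\in\cM(m,l)$. Let $\gamma\le1$, and let $s,t>0$ with $s+t=1$. For all
$\U\in\RR^{m\times d}$ and $\W\in\RR^{l\times d}$,
\begin{equation}
\varphi_{\A\B}(\X,\Z;\U,\W)\le
\frac1s\,\varphi_{\A}(\X,\Y;s\U,s\B\W)
+\frac1t\,\varphi_{\B}(\Y,\Z;t\A^\top\U,t\W).
\label{eq:gluing}
\end{equation}
\end{lemma}

\begin{proof}
Consider the graph on the disjoint union of $[m]$, $[n]$ and $[l]$ whose edges
are the pairs of $\A$ and of $\B$. With $i\in[m]$, $j\in[n]$ and $k\in[l]$, its
connected components have the forms
\[
\{i,j,k\},\quad\{i,j\},\quad\{j,k\},\quad\{j\},\quad\{i\},\quad\{k\}.
\]
Both sides of \eqref{eq:gluing} are sums over components, so we can treat one
component at a time. It carries at most one edit of each of $\A\B$, $\A$ and
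$\B$. Let $r$, $r'$ and $r''$ be their lengths, evaluated at the perturbed
series that appear in the corresponding terms of \eqref{eq:gluing}. Let
$N=\|\bu_i\|^2+\|\bw_k\|^2$, omitting the term of an absent vertex. We use
\begin{equation}
(a+b)^2\le a^2/s+b^2/t .
\label{eq:cs}
\end{equation}

\emph{Components containing $j$.} Row $j$ of $\B\W$ is $\bw_k$ if $k$ is
present, and zero otherwise. Row $j$ of $\A^\top\U$ is $\bu_i$ if $i$ is
present, and zero otherwise. The penalty on the right is therefore
$(sN+tN)/(2\gamma)$, which equals the penalty on the left. By \eqref{eq:cs}, it
suffices to show that $r\le r'+r''$. The lengths are
\[
\begin{array}{llll}
\text{component}&r&r'&r''\\\hline
\{i,j,k\}&\|\x_i+\bu_i-\z_k-\bw_k\|&\|\x_i+s\bu_i-\y_j-s\bw_k\|
&\|\y_j+t\bu_i-\z_k-t\bw_k\|\\
\{i,j\}&h(\x_i+\bu_i)&\|\x_i+s\bu_i-\y_j\|&h(\y_j+t\bu_i)\\
\{j,k\}&h(\z_k+\bw_k)&h(\y_j+s\bw_k)&\|\y_j-\z_k-t\bw_k\|\\
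\{j\}&0\ \text{(no edit)}&h(\y_j)&h(\y_j)
\end{array}
\]
In the first row, the vector in $r$ is the sum of the other two. In the second
and third rows, the inequality holds because $h$ is $1$-Lipschitz. The fourth
row is immediate.

\emph{Components $\{i\}$ and $\{k\}$.} By symmetry, consider $\{i\}$. Here
$r=h(\x_i+\bu_i)$ and $r'=h(\x_i+s\bu_i)$, so $r\le r'+t\sqrt N$. By
\eqref{eq:cs} and $\gamma\le1$,
\[
\frac{r^2}2-\frac N{2\gamma}
\le\frac{r'^2}{2s}+\frac{tN}2-\frac N{2\gamma}
\le\frac1s\Big(\frac{r'^2}2-\frac{s^2N}{2\gamma}\Big).
\]
The last expression is the contribution of $\{i\}$ to the right-hand side.
\end{proof}

We now prove the theorem. Let $p$ and $p'$ attain the infimum in
\eqref{eq:variational} for $(\X,\Y)$ and $(\Y,\Z)$. Draw $\A\sim p$ and
$\B\sim p'$ independently, and fix $\U$ and $\W$. Conditionally on $\B$, the
perturbation $(s\U,s\B\W)$ is deterministic and $\A$ still has law $p$. Hence
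\[
\EE\,\varphi_{\A}(\X,\Y;s\U,s\B\W)\le F_\gamma(\X,\Y).
\]
Conditioning on $\A$ instead gives
$\EE\,\varphi_{\B}(\Y,\Z;t\A^\top\U,t\W)\le F_\gamma(\Y,\Z)$. By Lemma
\ref{lem:gluing},
\[
F(\X+\U,\Z+\W)-\frac{\|\U\|^2+\|\W\|^2}{2\gamma}
\le\EE\,\varphi_{\A\B}(\X,\Z;\U,\W)
\le\frac{F_\gamma(\X,\Y)}s+\frac{F_\gamma(\Y,\Z)}t .
\]
The maximum of the left-hand side over $(\U,\W)$ is $F_\gamma(\X,\Z)$. The
infimum of the right-hand side over $s+t=1$ is
$\big(\sqrt{F_\gamma(\X,\Y)}+\sqrt{F_\gamma(\Y,\Z)}\big)^2$. This proves
\eqref{eq:triangle}. Symmetry is inherited from $F$, and the remaining claims
follow from Proposition \ref{prop:properties} with $\kappa=2$. \qed

\subsection{Proof of Proposition \ref{prop:optimal} (optimal smoothness)}
\label{app:optimal}

The function $f+\frac L2\|\cdot\|^2$ is convex. For a random perturbation $\xi$,
Jensen's inequality gives
\begin{equation}
f(v+\EE\xi)\le\EE f(v+\xi)+\tfrac L2\,\EE\|\xi\|^2 .
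\label{eq:jensen}
\end{equation}

{\bf 1.} Let $\X$ consist of $N+1$ ones, and let $\Y=(0,1,0,1,\dots,1,0)$
contain $N$ ones and $N+1$ zeros. Then
$F(v)=\frac12\|v\|^2-\max_{\A}\langle\X,\A\Y\rangle=\frac12(2N+1)-N=\frac12$.
For $i\in[N+1]$, let $\xi_i$ lower $x_i$ by $\gamma$ and raise the $i$-th zero
of $\Y$ by $\gamma$. Matching these two entries, and matching the remaining ones
in order, shows that $F(v+\xi_i)\le\frac12(1-2\gamma)^2$.

Take $\xi=\xi_i$ with $i$ uniform. The $\xi_i$ have disjoint supports and
squared norm $2\gamma^2$, so $\|\EE\xi\|\to0$ as $N\to\infty$. By
\eqref{eq:basic}, $F(v+\EE\xi)\to\frac12$. In the limit, \eqref{eq:jensen} gives
$\frac12\le\frac12(1-2\gamma)+L\gamma^2$, that is, $L\ge1/\gamma$.

{\bf 2.} Let $\X=(1,1)$ and $\Y=0$, so that $F(v)=n/2$. Perturb $\X$ by
$\pm(s,-s)$ with equal probabilities, where $s=2\varepsilon\le1/2$. For either
sign,
\[
F(v+\xi)=\tfrac12\big[(1+s)^2+(n-1)(1-s)^2\big]
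=\tfrac n2-(n-2)s+\tfrac n2s^2\le\tfrac n2(1-s).
\]
Then \eqref{eq:jensen} gives
$\frac n2\le\frac n2(1+\varepsilon)(1-2\varepsilon)+4L\varepsilon^2$. Hence
$L\ge n/(8\varepsilon)$. \qed

\subsection{Proof of Proposition \ref{prop:algorithm} (convergence)}
\label{app:convergence}

We follow the weighted analysis of the subgradient method by \citet{lacoste},
using \eqref{eq:basic} to make the bounds relative. Set
\[
R^2=2\kappa F(v),\quad G^\star=\nabla F_\gamma(v),\quad
e_k=\|G_k-G^\star\|^2,\quad\delta_k=(F_\gamma(v)-f_k)/\gamma\ge0 .
\]
Since $\A_k$ is optimal at $w_k$, \eqref{eq:basic} gives
$\|g_k\|\le\sqrt{2\kappa F(w_k)}\le R+\gamma\kappa\|G_k\|\le R+\|G_k\|/2$. As
$G_{k+1}$ is a convex combination of $G_k$ and $g_k$, induction shows that
$\|G_k\|\le2R$ and $\|g_k\|\le2R$. Strong concavity of the objective in
\eqref{eq:robust}, together with the relative error bound, gives
$\gamma e_0/4\le F_\gamma(v)-F(v)\le\gamma R^2$. Thus $e_0\le4R^2$.

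By strong concavity of $\varphi_{\A_k}$,
\[
F_\gamma(v)\le\varphi_{\A_k}(v;\gamma G^\star)
\le f_k+\gamma\langle g_k-G_k,G^\star-G_k\rangle-\gamma e_k/4 .
\]
With $\beta_k=4/(k+4)$, expanding the square in $e_{k+1}$ therefore yields
\[
e_{k+1}\le(1-\beta_k/2)\,e_k-2\beta_k\delta_k+16\beta_k^2R^2 .
\]
We multiply by $(k+3)(k+4)$ and sum over $k<T$. The sum telescopes to
\[
(T+2)(T+3)\,e_T+8\sum_{k<T}(k+3)\delta_k\le6e_0+256\,TR^2\le280\,TR^2 .
\]
Hence $e_T\le280R^2/T$. Since $\sum_{k<T}(k+3)\ge T^2/2$, we also get
$\min_{k<T}\delta_k\le70R^2/T$. \qed

\subsection{Proof of Proposition \ref{prop:landscape} (local minima)}
\label{app:landscape}

Superscripts denote the $\X$ and $\Y$ parts of a vector. Let
$G=\nabla F_\gamma(v)$. If $G^X\ne0$, take $\X'=\X$. Otherwise
$w=v+\gamma G$ has the form $(\X,\tilde\Y)$. Let $p$ be as in \eqref{eq:kkt}.

\paragraph{A descent criterion.}
Let $p'$ be any distribution on matchings optimal at $w$, and set
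$b=\EE_{p'}\nabla q_{\A}(w)-G$. For $s\in[0,1]$, averaging over $(1-s)p+sp'$
gives
\[
F(w+u)\le F(w)+\langle G+sb,u\rangle+\|u\|^2\qquad\text{for all }u.
\]
Let $\zeta=-\frac s2(b^X,0)$. Then $\langle G,\zeta\rangle=0$ and
$sb+2\zeta=s(0,b^Y)$, so
\begin{align*}
F_\gamma(v+\zeta)
&=\max_u\;F(w+\zeta+u)-\frac{\|\gamma G+u\|^2}{2\gamma}\\
&\le F_\gamma(v)+s\langle b,\zeta\rangle+\|\zeta\|^2
+\max_u\Big[\langle sb+2\zeta,u\rangle-\frac{1-2\gamma}{2\gamma}\|u\|^2\Big]\\
&=F_\gamma(v)-\frac{s^2}4\Big(\|b^X\|^2-\frac{2\gamma}{1-2\gamma}\|b^Y\|^2\Big).
\end{align*}
Since $\gamma<1/4$, it suffices to find $p'$ with $b^X\ne0$ and
$\|b^Y\|\le\|b^X\|$.

\paragraph{Case 1: no matching in the support of $p$ deletes a non-zero row of
$\tilde\Y$.}
Every $\A$ in the support then satisfies
$\|\nabla_{\Y}q_{\A}(w)\|^2\le\|\nabla_{\X}q_{\A}(w)\|^2=2F(w)$, and
$F(w)\ge F_\gamma(v)>0$. A variance is at most the second moment, so one of
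these matchings has $\|\nabla_{\Y}q_{\A}(w)-G^Y\|^2\le2F(w)$. Take for $p'$ the
point mass at this matching, and $\X'=\X$.

\paragraph{Case 2: some $\A$ in the support deletes a row $\tilde\y_j\ne0$.}
Form $\X'$ by inserting a zero row just after the last row that $\A$ matches to
an index below $j$, or at the front if there is none. Since $F(\X,\X')=0$,
\eqref{eq:triangle} gives $F_\gamma(\X',\cdot)=F_\gamma(\X,\cdot)$. Letting
$\gamma\to0$ gives $F(\X',\cdot)=F(\X,\cdot)$. The optimally perturbed pair for
$(\X',\Y)$ is therefore $(\X',\tilde\Y)$. The distribution $p$, with the new row
deleted in every matching, still satisfies \eqref{eq:kkt}.

Let $\A'$ be $\A$ with the new row matched to $j$. It has the same cost as $\A$
at $(\X',\tilde\Y)$, and the same gradient in $\Y$. Obtain $p'$ from $p$ by
moving the mass of $\A$ to $\A'$. Then $b^Y=0$, and the new row of $b^X$ is
$-p(\A)\tilde\y_j\ne0$. The criterion applies at $(\X',\Y)$. \qed

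\subsection{Proofs of Propositions \ref{prop:unsquared} and \ref{prop:groups}
(other distances)}
\label{app:other}

In both cases we establish \eqref{eq:gluing} and conclude as in Appendix
\ref{app:main}. The families are infinite, so we take $p$ and $p'$ within
$\delta$ of the infimum in \eqref{eq:variational}, and then let $\delta\to0$.

\paragraph{Unsquared costs.}
We use the standard representation of a squared $\ell_1$ norm by weighted
squares. A weighted matching is a matching $\A$ with a weight $\theta_e\ge0$ on
each edit. Its cost is $q_{\A,\theta}=\frac12\sum_er_e^2/(\rho+\theta_e)$. Let
$\Pi$ be the convex set of finitely supported laws of weighted matchings with
$\EE\sum_e\theta_e\le1$. This constraint is strictly feasible, and
\[
H_\lambda(r)=\min_{\theta\ge0}\;\frac{r^2}{2(\rho+\theta)}
+\frac{\lambda^2\theta}2 .
\]
Lagrange duality, with multiplier $\lambda^2/2$, thus gives
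$F^\rho=\inf_{\pi\in\Pi}\EE_\pi q_{\A,\theta}$. This has the form
\eqref{eq:form} with $\kappa=2/\rho$, and mixtures of elements of $\Pi$ remain
in $\Pi$.

A matching that is optimal for $d_1$, with $\theta_e$ proportional to $r_e$,
shows that $2F^\rho\le d_1^2$. Conversely, for $\pi\in\Pi$, Cauchy--Schwarz
gives
\[
d_1^2\le\Big(\EE_\pi\sum_er_e\Big)^2
\le2\,\EE_\pi q_{\A,\theta}\cdot\big(1+\rho(m+n)\big).
\]
Proposition \ref{prop:properties} now yields the stated bounds and the Lipschitz
gradient.

Given $(\A,\theta')$ and $(\B,\theta'')$, give the edit of $\A\B$ in each
component the weight $\theta=s\theta'+t\theta''$, where an absent edit has
weight $0$. If the laws of the two weighted matchings are in $\Pi$, so is the
law of the result. In the proof of Lemma \ref{lem:gluing}, replace \eqref{eq:cs}
by
\[
\frac{(a+b)^2}{\rho+\theta}\le
\frac{a^2}{s(\rho+\theta')}+\frac{b^2}{t(\rho+\theta'')} .
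\]
For the component $\{i\}$, the term $tN/2$ becomes $tN/(2\rho)$. This is at most
$tN/(2\gamma)$, as required, and $\{k\}$ is symmetric. The rest of the proof is
unchanged. \qed

\paragraph{Quotients.}
The functions $q_g(x,y)=\frac12\|x-gy\|^2$ have the form \eqref{eq:form} with
$\kappa=2$. For $g,g'\in\Gamma$ and perturbations $u,w$,
\[
x+u-gg'(z+w)=\big[x+su-g(y+sg'w)\big]+g\big[y+tg^{-1}u-g'(z+tw)\big].
\]
Since $g$ and $g'$ preserve norms, \eqref{eq:cs} gives
\[
\varphi_{gg'}(x,z;u,w)\le\frac1s\varphi_g(x,y;su,sg'w)
+\frac1t\varphi_{g'}(y,z;tg^{-1}u,tw),
\]
which is \eqref{eq:gluing}. The other claims follow from the symmetry of $F$ and
Proposition \ref{prop:properties}. \qed

\end{document}
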